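# In-Sample Versus Out-of-Sample Optimality in Prediction-Powered Linear Regression: Exact Frontiers for Known and Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning predictions on unlabeled data can improve a misspecified linear regression. With $k$ regressors and $n$ labels, the improvement is of order $k/n$. We ask whether one linear fit can be optimal on this scale both in-sample and out-of-sample. We find the exact finite-sample frontier between the two regrets, over all estimators, in two settings: a general known design law with a known nonlinearity, and a Gaussian model with unknown covariance and finitely many unlabeled observations. With Gaussian noise, an in-sample minimax estimator gains nothing over least squares in worst-case out-of-sample risk in either setting.

Under moment and concentration conditions, with $k\to\infty$ and $\limsup k/n<1$, we obtain both risks of a calibrated PPI++ estimator in closed form. In the Gaussian model, its tuning parameter asymptotically traces the frontier when $k$ is small relative to the total sample size. Finally, for $k\to\infty$, $k=o(n)$ and a fixed number of candidates, Mallows-weighted prediction-powered averaging reduces to supervised averaging if the predictions are nonnegatively correlated with the linear residual. One additional penalty term gives out-of-sample optimality on the scale $k/n$.

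## 1 Introduction

Empirical studies often combine a small labeled sample, a large unlabeled sample, and pseudo-labels from machine learning (ML) algorithms. When the reported model must be interpretable, prediction-powered inference (PPI) offers a way to pass this information into a linear regression (Angelopoulos et al., 2023a,b).

Xu, Yan and Zhang (2026) proposed Prediction-powered Unified Model Averaging (PUMA), which averages such regressions with Mallows-type weights. They proved that it is asymptotically optimal both in-sample and out-of-sample. Their theorems concern ratios of total risks, under conditions that make these risks much larger than $k/n$. The contribution of the pseudo-labels is therefore absorbed in the remainder, which leaves three questions.

- **Compatibility:** Can the two kinds of optimality hold together on the scale at which pseudo-labels act?
- **Exchange rate:** If not, how much in-sample accuracy must be given up for a given out-of-sample gain?
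- **Weight selection:** How much of the gain do Mallows-type weights collect?

### 1.1 Related Work

**Fixed and random designs:** Under misspecification, the sample and the population have different best linear approximations (Abadie et al., 2014; Buja et al., 2019; Rosset and Tibshirani, 2020). Particular methods that work well in-sample can work poorly out-of-sample (Huber and Leeb, 2013; Chen et al., 2026). We study all estimators at once, in the spirit of Yang's (2005) question about AIC and BIC.

**Training and test loss:** The closest lower bounds are those of Cheng et al. (2022) and Ghosh and Belkin (2023), who quantify the cost of a prescribed training loss. That loss rewards fitting noise, whereas both of our risks measure distance to the true mean. When the coefficient vector is known, Theorem 1 is essentially their Lagrangian calculation with the nonlinearity in place of the noise. A square-root relation between training and test loss for Gaussian designs appears in Zhou et al. (2021). These works do not treat a finite unlabeled sample.

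**Semi-supervised and prediction-powered regression:** Efficiency for the population coefficient in fixed dimension is studied by Chakrabortty and Cai (2018), Azriel et al. (2022) and Xu, Witten and Shojaie (2025). Yuval and Rosset (2023) analyze mixed supervised and unsupervised losses. Our estimator is a linear version of the calibrated weighted regression of Su et al. (2026), who obtain nonparametric rates. We are not aware of an earlier joint optimality theory for the two risks.

### 1.2 Our Contributions

- For a known design law and a known nonlinearity, we determine all attainable pairs of regrets. The answer is the same for every prior with finite second moment, so shrinkage and model averaging cannot remove the conflict.
- In a Gaussian model with unknown covariance, we find the minimax frontier for every $n\ge k+2$ and every number $N\ge1$ of unlabeled observations.
- Under Conditions 1–2 below, which allow $k\asymp n$ and non-Gaussian designs, the regrets $(a,b)$ of calibrated PPI++ relative to its two endpoints lie within $o(k/n)$ of the curve
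$$\sqrt a+c\sqrt b=\sqrt{\eta(\tau^2+cb)},\qquad \eta=\frac kn-\frac k{n+N},\quad c=1-\frac k{n+N}.\tag{1}$$
Here $\tau^2$ is the nonlinear signal captured by the predictions. In the Gaussian model, no estimator improves on this curve asymptotically by more than the factor $c$ in $b$.
- For $k\to\infty$, $k=o(n)$ and a fixed number of candidates, we show under regularity conditions that PUMA asymptotically discards useful predictions. We give a corrected criterion that uses them.

### 1.3 Organization

Section 2 defines the risks and procedures, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Framework and Objective

Let $X\in\mathbb R^k$ be the regressors and $F\in\mathbb R^J$ the outputs of $J$ pre-trained algorithms, which may use further covariates. The response is $Y=\mu+\epsilon$, with $E(\epsilon\mid X,F,\mu)=0$ and $E(\epsilon^2\mid X,F,\mu)=\sigma^2$. From $\bar n=n+N$ independent copies we observe every $(X_i,F_i)$, and $Y_i$ for $i\le n$.

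Let $Q=EXX^{\rm T}$ be positive definite, with labeled and unlabeled sample versions $S$ and $\widetilde S$. Write $\|v\|_V^2=v^{\rm T}Vv$. Let $G$ be $F$ minus its population projection on $X$. Projecting $\mu$ on $(X,G)$ gives
$$\mu=X^{\rm T}\theta+h+u,\qquad h=\rho^{\rm T}G,\qquad EXu=0,\quad EGu=0.$$
Put $\tau^2=Eh^2>0$ and $\omega^2=Eu^2$.

For an $\mathbb R^k$-valued estimator $T$, define
$$R_{\rm in}(T)=E\,\frac1n\sum_{i\le n}(X_i^{\rm T}T-\mu_i)^2,\qquad R_{\rm out}(T)=E(X_{\rm new}^{\rm T}T-\mu_{\rm new})^2 .$$
Each risk is either averaged over a prior or maximized over a model. The *regrets* $a(T)$ and $b(T)$ are the resulting in-sample and out-of-sample risks minus their respective infima over all estimators.

A family *traces the frontier* if every estimator is matched or beaten in both regrets by some member, and no member can be improved in one regret without harming the other.

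### 2.2 Candidate Strategies and Estimation

For pseudo-labels $f_i$ and $\lambda\in[0,1]$, PPI++ minimizes
$$\frac1n\sum_{i\le n}(Y_i-X_i^{\rm T}\vartheta)^2+\frac\lambda N\sum_{i>n}(f_i-X_i^{\rm T}\vartheta)^2-\frac\lambda n\sum_{i\le n}(f_i-X_i^{\rm T}\vartheta)^2.\tag{2}$$
We use it in two stages.

**Stage I.** Fit $\hat f=X^{\rm T}\hat\delta+F^{\rm T}\hat\rho$ to the labeled responses by least squares, with $\hat\rho$ restricted to a fixed compact set $\mathcal K$.

**Stage II.** Let $T_\lambda$ minimize (2) with $f=\hat f$, for $0\le\lambda\le N/\bar n$.

Then $T_0$ is the least squares estimator $\hat\theta_{\rm LS}$. Write $T_\lambda^\circ$ for the version with $\hat\rho$ fixed at $\rho$.

For a variable $Z$, let $\beta_\lambda(Z)$ be its weighted least squares coefficient on $X$, with weights $v_i=(1-\lambda)/n$ for $i\le n$ and $v_i=\lambda/N$ for $i>n$. The Stage I residuals are orthogonal to the regressors, so
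$$T_\lambda=\beta_\lambda(\hat f),\qquad T_\lambda^\circ=\theta+\beta_0(u+\epsilon)+\beta_\lambda(h).\tag{3}$$

### 2.3 Weight Selection Criterion

A PUMA candidate $\hat\theta_m$, $m\le M$, minimizes (2) over a nonrandom submodel of dimension $k_m$. It uses a tuning parameter $\lambda_m$ and a coordinate $f_m$ of $F$. We assume that the full model is a candidate and that every submodel also appears with $\lambda=0$.

For $w$ in the simplex, put $\hat\theta(w)=\sum_m w_m\hat\theta_m$, and let ${\rm RSS}(w)$ be its labeled residual sum of squares. PUMA minimizes
$$\hat C(w)={\rm RSS}(w)+2\hat\sigma^2\sum_mw_m\operatorname{tr}P^{(m)}.$$
Here $P^{(m)}$ is the matrix multiplying the response vector in the fitted values of $\hat\theta_m$. Also, $\hat\sigma^2=\sum_{i\le n}\hat e_i^2/(n-k)$ with $\hat e_i=Y_i-X_i^{\rm T}\hat\theta_{\rm LS}$. We propose
$$\hat C^+(w)={\rm RSS}(w)+2\sum_mw_mk_m\Big(\hat\sigma^2-\frac{\lambda_m}n\sum_{i\le n}\hat e_if_{m,i}\Big).$$
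This is a covariance penalty in the sense of Efron (2004), with the design also treated as random. Let $\hat w$ and $\hat w^+$ be the two minimizers. Let $\hat w^0$ minimize $\hat C$ using only the candidates with $\lambda_m=0$, which is the supervised method of Hansen (2007).

## 3 Theoretical Guarantees

For a positive definite matrix $V$, a vector $D$ and $\alpha\in[0,1]$, define
$$y_\alpha=(1-\alpha)\{(1-\alpha)S+\alpha V\}^{-1}SD,\qquad a_\alpha=E\|y_\alpha-D\|_S^2,\qquad b_\alpha=E\|y_\alpha\|_V^2.\tag{4}$$
The vector $y_\alpha$ minimizes $(1-\alpha)\|y-D\|_S^2+\alpha\|y\|_V^2$.

### 3.1 Finite-Sample Frontiers

We begin with the most favorable case, in which only $\theta$ is unknown.

**Theorem 1.** *Suppose that $u=0$, that $\rho$ and the law of $(X,F,\epsilon)$ are known, that $S$ is almost surely invertible, and that $\hat\theta_{\rm LS}$ has finite risks. Take $V=Q$ and $D=\beta_0(h)$. Consider either of the following.*

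*(i) Risks are averaged over a prior on $\theta$ with finite second moment, and $\bar\theta$ is the posterior mean.*

*(ii) Risks are maximized over $\theta\in\mathbb R^k$, the noise is Gaussian and independent of $(X,F)$, and $\bar\theta=\hat\theta_{\rm LS}-D$.*

*Then $\{\bar\theta+y_\alpha\}$ traces the frontier, with regrets $(a_\alpha,b_\alpha)$. Both regrets can vanish together if and only if $Xh=0$ almost surely.*

The frontier depends on neither the prior nor the noise. A point-mass prior is allowed, so even knowledge of $\theta$ does not remove the conflict. In case (ii), $\bar\theta+y_\lambda$ is the $N=\infty$ version of $T_\lambda^\circ$. Thus the power tuning parameter is exactly the weight placed on out-of-sample risk.

We next let the design law be unknown. In the *Gaussian model*, $X\sim\mathcal N(0,Q)$ and $F=X^{\rm T}\psi+h$ is scalar. The variables $h,u,\epsilon$ are centered Gaussian with known variances, independent of each other and of $X$. Risks are maximized over $(Q,\psi,\theta)$. Consider the transformations
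$$X\mapsto CX,\quad F\mapsto F+p^{\rm T}CX,\quad (Y,\mu)\mapsto(Y+s^{\rm T}CX,\ \mu+s^{\rm T}CX),\quad T\mapsto C^{-\rm T}T+s.\tag{5}$$
An estimator is *fully equivariant* if it respects (5) for all $p,s$ and all invertible $C$. Write $W=\sum_{i\le\bar n}X_iX_i^{\rm T}=LL^{\rm T}$ for the Cholesky factorization, and set
$$\Delta={\rm diag}(d_1,\dots,d_k),\qquad d_j=\frac{\bar n-1}{(\bar n-j)(\bar n-j-1)}.$$

**Theorem 2.** *In the Gaussian model, let $n\ge k+2$ and $N\ge1$. Take $\bar\theta=T^\circ_{N/\bar n}$, $D=\hat\theta_{\rm LS}-\bar\theta$ and $V=L\Delta L^{\rm T}$.*

*(i) The family $\{\bar\theta+y_\alpha\}$ traces the frontier over all estimators, with regrets $(a_\alpha,b_\alpha)$. Its endpoints are*
$$\Big(0,\ \frac{\tau^2k}{n-k-1}-\frac{\tau^2k}{\bar n-k-1}\Big)\quad\text{and}\quad(\tau^2\eta,\ 0).$$

*(ii) The family $\{T_\lambda^\circ:0\le\lambda\le N/\bar n\}$ traces the frontier over fully equivariant estimators.*

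*(iii) For every estimator $T$, some $\lambda\le N/\bar n$ satisfies*
$$a(T^\circ_\lambda)\le a(T),\qquad b(T_\lambda^\circ)\le\frac{\bar n-2}{\bar n-k-1}\,b(T).$$

The first endpoint is least squares, and the second is the missing-data estimator of Anderson (1957). In Theorems 1(ii) and 2, therefore, an in-sample minimax estimator has worst-case out-of-sample risk at least that of least squares, however accurate the predictions are. The use of the Cholesky factor follows James and Stein (1961) and Eaton and Olkin (1987).

### 3.2 The Frontier in Closed Form

The procedures of Section 2 are unchanged by a linear reparametrization, so we now take $Q=I$.

**Condition 1.** $k\to\infty$ and $\limsup k/n<1$. The quantities $J,\tau^2,\omega^2,\sigma^2$ are fixed.

**Condition 2.** For every fixed $p\ge1$:

1. $\sup_{\|v\|=1}E|v^{\rm T}X|^p+E\|G\|^p+E|u|^p+E|\epsilon|^p=O(1)$;
2. $\sup_{\|H\|\le1}E|X^{\rm T}HX-\operatorname{tr}H|=o(k)$;
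3. $E\|(n^{-1}\sum_{i<n}X_iX_i^{\rm T})^{-1}\|^p=O(1)$;
4. $\|(EGG^{\rm T})^{-1}\|=O(1)$ and $\rho\in\mathcal K$.

Part 2 is the usual weak concentration of quadratic forms (Yaskov, 2016). Part 3 controls near-singular designs, and it holds for Gaussian $X$ under Condition 1 (Halko et al., 2011, Proposition A.3). No independence between $X$, $h$ and $u$ is assumed.

Index the tuning parameter by $t\in[0,1]$ through
$$\ell=\frac kn-t\eta,\qquad\tilde\ell=\frac{tk}{\bar n},\qquad\frac{\lambda}{1-\lambda}=\frac{N\tilde\ell/(1-\tilde\ell)}{n\ell/(1-\ell)}.\tag{6}$$
Then $\lambda$ increases from $0$ to $N/\bar n$. Define
$$A(t)=\frac{\tau^2c\,\eta\,t^2}{c-\eta(1-t)^2},\qquad B(t)=\frac{\tau^2\eta(1-t)^2}{c\{c-\eta(1-t)^2\}}.$$
Substitution shows that $(A(t),B(t))$ satisfies (1).

**Theorem 3.** *Under Conditions 1–2, uniformly in $t\in[0,1]$ and $N\ge1$,*
$$R_{\rm in}(T_\lambda)=\frac{\sigma^2k}n+(\tau^2+\omega^2)\Big(1-\frac kn\Big)+A(t)+o(k/n),$$
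$$R_{\rm out}(T_\lambda)=\frac{\tau^2}c+\omega^2+\frac{(\sigma^2+\omega^2)k}{n-k}+B(t)+o(k/n).$$
*The same expansions hold for $T_\lambda^\circ$.*

Rule (6) involves only $n$, $N$ and $k$, so a position on the curve can be chosen without estimating any variance.

**Corollary 1.** *Assume Condition 1.*

*(i) In the Gaussian model, every sequence of estimators admits $t_n\in[0,1]$ with*
$$a(T)\ge A(t_n)-o(k/n),\qquad b(T)\ge cB(t_n)-o(k/n).$$
*The factor $c$ can be dropped if $k/\bar n\to0$ or if the estimators are fully equivariant. The ratios of the two risks to their minimax values can both tend to one if and only if $\eta\to0$.*

*(ii) Under Condition 2, the frontier in Theorem 1 is, up to $o(k/n)$, the curve $(A,B)$ with $c=1$ and $\eta=k/n$.*

For $N\ge n$, part (i) says that simultaneous optimality in the ratio sense is possible exactly when $k=o(n)$. In the setting of Theorem 1(ii) with $N/n\to\infty$, part (ii) shows that $T_\lambda$ asymptotically attains the frontier separately at each design law and nonlinearity.

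### 3.3 Asymptotic Behavior of the Weights

**Condition 3.** $M$ is fixed, $k=o(n)$, $n=O(N)$, $\|\theta\|+E\|F\|^2=O(1)$, and $\|S-I\|+\|\widetilde S-I\|=o_p(1)$.

Let $e=Y-X^{\rm T}\theta$. The out-of-sample loss of $T$ exceeds that of the best linear predictor by $\|T-\theta\|^2$.

**Theorem 4.** *Assume Conditions 1–3.*

*(i) If $E(ef_m)\ge0$ for every $m$, then $\|\hat\theta(\hat w)-\hat\theta(\hat w^0)\|^2=o_p(k/n)$.*

*(ii) With no sign restriction, $\|\hat\theta(\hat w^+)-\theta\|^2=\min_w\|\hat\theta(w)-\theta\|^2+o_p(k/n)$.*

The sign condition holds for every algorithm that predicts at least as well as $X^{\rm T}\theta$, because
$$E(Y-f)^2=Ee^2-2E(ef)+E(f-X^{\rm T}\theta)^2.$$
PUMA therefore asymptotically ignores even perfect predictions.

## 4 Examples

**The exchange rate.** For $k/n=1/2$, $N/n\to\infty$ and $\tau=1$, the formulas give the following values.

| $t$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
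|---|---|---|---|---|---|
| In-sample regret | 0 | 0.043 | 0.143 | 0.290 | 0.5 |
| Out-of-sample regret | 1 | 0.391 | 0.143 | 0.032 | 0 |

**Two oracles that cannot both be matched.** Fix the parameters of the Gaussian model with $u=0$ and $F=\mu$. Let $k/n\to\gamma_0\in(0,1)$ and $N/n\to\infty$, and use the point-mass prior. The full-model candidate with $\lambda=0$ has $a\to\gamma_0\sigma^2$. The one with $\lambda=1$ has
$$b=\frac{\sigma^2}{n}E\operatorname{tr}\widetilde S^{-2}+\frac{\tau^2k}{N-k-1}\to\gamma_0\sigma^2.$$
By Corollary 1(ii), every estimator has $\sqrt a+\sqrt b\ge\tau\sqrt{\gamma_0}-o(1)$. If $\tau>2\sigma$, no weight rule can match both oracle risks, even at this single sequence of distributions.

**The cost of the Mallows weights.** Under Conditions 1–3, take only the full model, $F=\mu$, and tuning values $\{0,N/\bar n\}$. By Theorem 4 and (D.1)–(D.2) below, PUMA has excess loss $(\sigma^2+\tau^2)k/n$. The corrected criterion has excess loss at most $(\sigma^2+\tau^2n/\bar n)k/n$. Both statements hold up to $o_p(k/n)$, and the ratio can be arbitrarily large.

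## 5 Discussion

In the settings studied here, pseudo-labels help by moving the fit from the sample's best linear approximation toward the population's. In-sample risk necessarily counts that move as an error.

Two questions remain open. When $k/\bar n\not\to0$, Theorem 2(i) gives the exact frontier, but we locate its limit only between $(A,cB)$ and $(A,B)$. Theorem 4 also assumes a fixed number of candidates.

## Supplementary Material

### A. Two Lemmas

**Lemma 1.** *In (4), suppose that $a_1,b_0<\infty$. Then $a_\alpha$ increases continuously from $0$ and $b_\alpha$ decreases continuously to $0$, both strictly unless $D=0$ almost surely. If $a,b\ge0$ satisfy*
$$(1-\alpha)a+\alpha b\ge(1-\alpha)a_\alpha+\alpha b_\alpha\quad\text{for all }\alpha\in(0,1),\tag{A.1}$$
*then $a\ge a_\alpha$ and $b\ge b_\alpha$ for some $\alpha\in[0,1]$.*

*Proof.* Choose a basis with $V=I$ and $S={\rm diag}(s_j)$. Then $y_\alpha$ multiplies $D_j$ by $(1-\alpha)s_j/\{(1-\alpha)s_j+\alpha\}$, which decreases strictly from one to zero. Dominated convergence gives the first claim.

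If $a\ge a_1$, take $\alpha=1$. If $0<a<a_1$, apply (A.1) at the $\alpha$ with $a_\alpha=a$. If $a=0$, then (A.1) gives $b\ge b_\alpha$ for all $\alpha>0$, so $b\ge b_0$. ∎

Thus a family with regrets $(a_\alpha,b_\alpha)$ traces the frontier as soon as every estimator satisfies (A.1).

The next lemma is the Hunt–Stein argument (Kiefer, 1957). We include it because the in-sample loss depends on the sample. Put $R_\alpha=(1-\alpha)R_{\rm in}+\alpha R_{\rm out}$, with corresponding loss $\mathcal L$.

**Lemma 2.** *Let the model be the orbit of a law $\mathbb P_0$ under a closed solvable group of transformations (5). Write the data as $\Gamma\mathcal I$, where $\Gamma$ is an equivariant group-valued statistic and $\mathcal I$ is invariant. Suppose that $E_0\{\mathcal L(\Gamma\phi)\mid\mathcal I\}$ is a finite, strictly convex quadratic in $\phi\in\mathbb R^k$. Then, for every $T$, $\sup R_\alpha(T)$ is at least the smallest risk of an equivariant estimator $\Gamma\phi(\mathcal I)$.*

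*Proof.* Let $\nu$ be right Haar measure. Solvable groups are amenable. Hence, for every compact $\mathcal C$ containing the identity and every $\varepsilon>0$, some compact $\mathcal V$ satisfies $0<\nu(\mathcal V\mathcal C^{-1})\le(1+\varepsilon)\nu(\mathcal V)$ (Emerson and Greenleaf, 1967).

The loss is invariant, so the risk at $g\mathbb P_0$ is $E_0\mathcal L\{g^{-1}T(g\Gamma\mathcal I)\}$. Integrate over $g\in\mathcal V\mathcal C^{-1}$, substitute $g'=g\Gamma$, and retain only $g'\in\mathcal V$ and $\Gamma\in\mathcal C$. This gives
$$\nu(\mathcal V\mathcal C^{-1})\sup R_\alpha(T)\ge\int_{\mathcal V}E_0\big[1_{\Gamma\in\mathcal C}\,\mathcal L\{\Gamma g'^{-1}T(g'\mathcal I)\}\big]\,d\nu(g')\ge\nu(\mathcal V)\,E_0\inf_\phi E_0[1_{\Gamma\in\mathcal C}\,\mathcal L(\Gamma\phi)\mid\mathcal I].$$
Let $\varepsilon\to0$, and then let $\mathcal C$ exhaust the group. The conditional quadratics increase to a strictly convex quadratic, so their infima increase to its minimum. Monotone convergence completes the proof. ∎

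### B. Proofs of Theorems 1 and 2

Both proofs rest on the identities
$$R_{\rm in}(T)=R_{\rm in}(\bar\theta+D)+E\|T-\bar\theta-D\|_S^2,\qquad R_{\rm out}(T)=R_{\rm out}(\bar\theta)+E\|T-\bar\theta\|_V^2.\tag{B.1}$$
For Bayes risks, if (B.1) holds for all $T$, pointwise minimization gives (A.1).

For worst-case risks, it suffices that (B.1) hold for equivariant $T$ and that $\bar\theta+y_\alpha$ be equivariant. Lemma 2 then makes $\bar\theta+y_\alpha$ minimax for $R_\alpha$. The cases $\alpha=0,1$ identify the two minimax risks, and the other cases give (A.1).

Below, $P$ is the labeled least squares projection and boldface denotes sample vectors.

**Proof of Theorem 1.** Up to terms free of $T$, the two losses are $\|T-\theta-D\|_S^2$ and $\|T-\theta\|_Q^2$. Both $S$ and $D$ are observed. In case (i), conditioning on the data gives (B.1).

In case (ii), use the translations $s$ in (5), with $\Gamma=\bar\theta$. The invariant $\mathcal I$ consists of all $(X_i,F_i)$ and $\mathbf h+(I-P)\boldsymbol\epsilon$. By normality, $\bar\theta-\theta=\beta_0(\epsilon)$ has mean zero given $\mathcal I$. Hence (B.1) holds for every $T=\bar\theta+\phi(\mathcal I)$, and $\bar\theta+y_\alpha$ has this form.

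Finally, $D=0$ almost surely if and only if the sum of the i.i.d. vectors $X_ih_i$ vanishes almost surely. This is equivalent to $Xh=0$ almost surely. ∎

**Proof of Theorem 2.** (i) Restrict (5) to lower triangular $C$ with positive diagonal. This group is solvable, and it generates the model from $(Q,\psi,\theta)=(I,0,0)$. We compute at that parameter. Take $\Gamma=(L,\hat\psi,\bar\theta)$, where $\hat\psi=\beta_{N/\bar n}(F)$.

Let $U$ have rows $(L^{-1}X_i)^{\rm T}$. By (3), $\mathcal I$ is equivalent to
$$U,\qquad(I-UU^{\rm T})\mathbf h,\qquad(I-P)(\mathbf u+\boldsymbol\epsilon).$$
By the QR decomposition of a Gaussian matrix, $U$ is uniform among matrices with orthonormal columns and is independent of $L$. Hence $L$ is independent of $\mathcal I$.

An equivariant estimator has the form $T=\bar\theta+L^{-\rm T}\phi(\mathcal I)$. Given all regressors, $\bar\theta$ and $P\boldsymbol\epsilon$ are centered and independent of $\mathcal I$, while $T-\bar\theta$ and $D$ are functions of $\mathcal I$. Since
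$$\mathbf XT-\boldsymbol\mu=\mathbf X(T-\hat\theta_{\rm LS})+P\boldsymbol\epsilon-(I-P)\boldsymbol\mu,$$
the first identity in (B.1) follows. Similarly,
$$R_{\rm out}(T)-R_{\rm out}(\bar\theta)=E\|L^{-\rm T}\phi\|^2=E\big[\phi^{\rm T}E(L^{-1}L^{-\rm T})\phi\big].$$

The entries of $L$ are independent, with $L_{jj}^2\sim\chi^2_{\bar n-j+1}$ and standard normal entries below the diagonal. The rows of $L^{-1}$ satisfy $l_j=(\mathbf e_j-\sum_{i<j}L_{ji}l_i)/L_{jj}$, where $\mathbf e_j$ is the $j$th unit vector. Thus distinct rows have expected inner product zero, and
$$E\|l_j\|^2=\frac{1+\sum_{i<j}E\|l_i\|^2}{\bar n-j-1}=d_j$$
by induction. So $E(L^{-1}L^{-\rm T})=\Delta$. As $\phi=L^{\rm T}(T-\bar\theta)$, this proves (B.1).

Under (5), $(S,L,D)$ becomes $(CSC^{\rm T},CL,C^{-\rm T}D)$, so $\bar\theta+y_\alpha$ is equivariant.

Given the regressors, $D$ is centered with covariance $\tau^2\{(nS)^{-1}-W^{-1}\}$. The endpoints follow from $E(nS)^{-1}=I/(n-k-1)$, from $EW^{-1}=I/(\bar n-k-1)$, and from $E\operatorname{tr}(SW^{-1})=k/\bar n$, which holds by exchangeability.

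(ii) Rotating the rows of $U$ preserves the law of $\mathcal I$. If $T$ is fully equivariant, the same rotation acts on $\phi=T(\mathcal I)$. Hence $\phi$ is spherically distributed, and
$$E\phi^{\rm T}\Delta\phi=\bar d\,E\|\phi\|^2,\qquad\bar d=\frac{\operatorname{tr}\Delta}k=\frac1{\bar n-k-1}.$$
Within this class, (B.1) therefore holds with $V=\bar dW$.

Now $\hat\theta_{\rm LS}$ and $\bar\theta$ are the labeled and pooled least squares fits to the same variable $\hat f$, computed with $\hat\rho=\rho$. For this $V$, it follows that
$$\bar\theta+y_\alpha=T_\lambda^\circ,\qquad\lambda=\frac{\alpha\bar dN}{1-\alpha+\alpha\bar d\bar n}.$$
These estimators are fully equivariant, and $\lambda$ runs over $[0,N/\bar n]$.

(iii) We have $(\bar d/d_1)L\Delta L^{\rm T}\succeq\bar dW$. By (i), for every $T$ the pair $(a(T),(\bar d/d_1)b(T))$ therefore satisfies (A.1) for $V=\bar dW$. Apply Lemma 1, noting that $d_1=1/(\bar n-2)$. ∎

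### C. Proofs of Theorem 3 and Corollary 1

Put $\gamma=k/n$. Write $O_*(x_n)$ or $o_*(x_n)$ for a variable whose $L^p$ norm is $O(x_n)$ or $o(x_n)$ for every fixed $p$. These orders multiply by Hölder's inequality. By interpolation, a variable that is both $O_*(x_n)$ and $o_p(x_n)$ is $o_*(x_n)$. All bounds below are uniform in $i$, $N$ and $\lambda\le N/\bar n$.

Let $\ell_i=\ell$ for $i\le n$ and $\ell_i=\tilde\ell$ otherwise, and set $\zeta=k^{-1}\sum_i\ell_i^2$. From (6), $\sum_i\ell_i=k$, $\ell_i\le\gamma$, and
$$1-\zeta=c-\eta(1-t)^2,\qquad(1-\ell)^2-(1-\gamma)(1-\zeta)=c\eta t^2.\tag{C.1}$$

**Lemma 3.** *Let $Z,Z'$ be $O_*(1)$ with $EXZ=EXZ'=0$. Put $\beta=\beta_\lambda(Z)$ and $\beta'=\beta_{\lambda'}(Z')$. Then $\|\beta\|+\|\beta\|_S=O_*(\sqrt\gamma)$. If $\lambda=\lambda'$ or $EZZ'=0$, then*
$$E\beta^{\rm T}\beta'=E(ZZ')\frac\zeta{1-\zeta}+o(\gamma),$$
$$E(Z_i-X_i^{\rm T}\beta)(Z_i'-X_i^{\rm T}\beta')=E(ZZ')\frac{(1-\ell_i)^2}{1-\zeta}+o(\gamma).$$

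*Proof.* We leave out one observation at a time, as in El Karoui et al. (2013). Let $\Omega=(\sum_jv_jX_jX_j^{\rm T})^{-1}$. Let $\Omega_i$ and $\beta_{(i)}$ be the versions that omit observation $i$. Primes refer to $(\lambda',Z')$. Define
$$q_i=X_i^{\rm T}\Omega_iX_i,\qquad\chi_i=(1+v_iq_i)^{-1},\qquad r_i=Z_i-X_i^{\rm T}\beta_{(i)}.$$
The Sherman–Morrison formula gives
$$\Omega X_i=\chi_i\Omega_iX_i,\qquad\beta=\beta_{(i)}+v_i\chi_ir_i\Omega_iX_i,\qquad Z_i-X_i^{\rm T}\beta=\chi_ir_i.\tag{C.2}$$

*Step 1: moments.* Since $0\le v_j\le1/n$ and $\sum_j v_j=1$, the weights are a convex combination of uniform weights on $n$-element sets. Thus $\Omega_i^{-1}$ dominates a convex combination of Gram matrices distributed as in Condition 2(3). The map $H\mapsto\|H^{-1}\|^p$ is convex on positive definite matrices, so $\|\Omega\|\le\|\Omega_i\|=O_*(1)$.

By the Marcinkiewicz–Zygmund inequality, each coordinate of $\sum_jv_jX_jZ_j$ is $O_*(n^{-1/2})$, with or without term $i$. Hence $\beta$ and $\beta_{(i)}$ are $O_*(\sqrt\gamma)$. Independence gives $X_i^{\rm T}\beta_{(i)}=O_*(\sqrt\gamma)$ and $r_i=O_*(1)$.

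By (C.2), $\beta-\beta_{(i)}=O_*(\sqrt k/n)$ and $X_i^{\rm T}\beta=O_*(\sqrt\gamma)$. The last bound controls $\|\beta\|_S$.

*Step 2: leverages.* By (6), there is a number $q$ with $v_iq=\ell_i/(1-\ell_i)$ for all $i$. Summing gives $k\le q\le k/(1-\gamma)$. The function $\varphi(x)=\sum_iv_ix/(1+v_ix)$ satisfies $\varphi(q)=k$.

The matrix $\Omega_i-\Omega$ has rank at most one, and $k\to\infty$. Condition 2(2) therefore gives $q_i=\operatorname{tr}\Omega+o_*(k)$. The leverages $v_iq_i\chi_i$ sum to $k$, so $\varphi(\operatorname{tr}\Omega)=k+o_*(k)$. Since
$$|\varphi(x)-\varphi(q)|\ge\frac{|x-q|}{(1+x/n)(1+q/n)},$$
we obtain
$$\operatorname{tr}\Omega=q+o_*(k),\qquad\chi_i=1-\ell_i+o_*(\gamma).\tag{C.3}$$

Likewise, $X_i^{\rm T}\Omega_i^2X_i$ and $\operatorname{tr}\Omega_i^2$ both equal $\operatorname{tr}\Omega^2+o_*(k)$. We also have
$$\operatorname{tr}\Omega=\sum_iv_i\chi_i^2X_i^{\rm T}\Omega_i^2X_i,\qquad\sum_iv_i(1-\ell_i)^2=\frac{k(1-\zeta)}q.$$
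Consequently,
$$\operatorname{tr}\Omega_i^2=\frac{q^2}{k(1-\zeta)}+o_*(k).\tag{C.4}$$

*Step 3: products.* By (C.2),
$$\beta^{\rm T}\beta'=\sum_iv_i\chi_iZ_iX_i^{\rm T}\Omega_i\beta'_{(i)}+\sum_iv_iv_i'\chi_i\chi_i'Z_ir_i'\,X_i^{\rm T}\Omega_i\Omega_i'X_i.$$
The variable $Z_iX_i^{\rm T}\Omega_i\beta'_{(i)}$ is $O_*(1)$, and it has mean zero because $EXZ=0$. By (C.3), the first sum has expectation $o(\gamma)$.

In the second sum, replace $\chi_i,\chi_i'$ using (C.3), and replace the quadratic form by its trace. The error is $o(\gamma)$ because $\sum_iv_iv_i'\le1/n$. Given the other observations, $Z_ir_i'$ has mean $EZZ'$. Therefore
$$E\beta^{\rm T}\beta'=E(ZZ')\sum_iv_iv_i'(1-\ell_i)(1-\ell_i')\,E\operatorname{tr}(\Omega_i\Omega_i')+o(\gamma).$$
The first formula now follows from (C.4) and $v_i(1-\ell_i)=\ell_i/q$.

Finally, $Er_ir_i'=EZZ'+E\beta_{(i)}^{\rm T}\beta_{(i)}'=EZZ'+E\beta^{\rm T}\beta'+o(\gamma)$. Combining this with (C.2) and (C.3) gives the second formula. ∎

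**Proof of Theorem 3.** The variables $h,u,\epsilon$ are mutually orthogonal and orthogonal to $X$. At $\lambda=0$ we have $\ell=\zeta=\gamma$. By (3) and Lemma 3,
$$R_{\rm out}(T_\lambda^\circ)=\frac{\tau^2}{1-\zeta}+\omega^2+\frac{(\sigma^2+\omega^2)\gamma}{1-\gamma}+o(\gamma).$$
For $i\le n$,
$$\mu_i-X_i^{\rm T}T^\circ_\lambda=\{h_i-X_i^{\rm T}\beta_\lambda(h)\}+\{u_i-X_i^{\rm T}\beta_0(u)\}-X_i^{\rm T}\beta_0(\epsilon).$$
The last term is centered given all $(X_j,F_j,\mu_j)$, and it contributes $\sigma^2\gamma$ to the risk. Lemma 3 gives
$$R_{\rm in}(T_\lambda^\circ)=\sigma^2\gamma+\omega^2(1-\gamma)+\frac{\tau^2(1-\ell)^2}{1-\zeta}+o(\gamma).$$
By (C.1), these are the stated expansions.

It remains to account for $\hat\rho$. For $Z$ as in Lemma 3, deleting observation $i$ reduces $\mathbf Z^{\rm T}(I-P)\mathbf Z$ by $\chi_ir_i^2=O_*(1)$. The Efron–Stein inequality bounds its variance by $O(n)$. Lemma 3 and polarization then give
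$$n^{-1}\mathbf Z^{\rm T}(I-P)\mathbf Z'=(1-\gamma)EZZ'+o_p(1).$$
Since $\rho\in\mathcal K$,
$$\|(I-P)\mathbf G(\hat\rho-\rho)\|^2\le2(\hat\rho-\rho)^{\rm T}\mathbf G^{\rm T}(I-P)(\mathbf u+\boldsymbol\epsilon).$$
Condition 2(4) yields $\hat\rho-\rho=o_p(1)$, which is $o_*(1)$ by compactness. Thus, in both $\|\cdot\|$ and $\|\cdot\|_S$,
$$T_\lambda-T_\lambda^\circ=\sum_{j\le J}(\hat\rho_j-\rho_j)\{\beta_\lambda(G_j)-\beta_0(G_j)\}=o_*(\sqrt\gamma).$$
Up to terms free of $T$, the losses are $\|T-\theta\|^2$ and $\|T-\theta-\beta_0(h+u)\|_S^2$. Both are $O_*(\gamma)$ at $T_\lambda^\circ$, so both risks change by $o(\gamma)$. ∎

**Proof of Corollary 1.** (i) Take $\mathcal K\ni1$, so that the Gaussian model satisfies Condition 2. By Theorem 2(i), the two minimax risks are attained at $t=0$ and $t=1$. Theorem 3 then shows that $T_\lambda^\circ$ has regrets $(A(t),B(t))+o(\gamma)$. Apply Theorem 2(ii)–(iii), noting that $B=O(\gamma)$.

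The minimax risks are bounded away from zero and infinity, and $A(t)+B(t)\asymp\eta$ uniformly in $t$. This proves the statement about ratios.

(ii) Fix $t$ and a large $n$, and let $N\to\infty$. The value of $\lambda$ in (6) converges, and its limit $\alpha$ runs over $[0,1]$ as $t$ does. By the law of large numbers, $\beta_\lambda(h)$ converges to the vector $y_\alpha$ of Theorem 1.

The moment bounds and remainders in Lemma 3 are uniform in $N$, so its formulas pass to the limit. Now $b_\alpha=E\|y_\alpha\|^2$, and $a_\alpha$ is the expected labeled mean squared residual of $h$ at $y_\alpha$ minus that at $D$. Equation (C.1) gives the claim. ∎

### D. Proof of Theorem 4

For $Z=O_*(1)$, put $\xi(Z)=n^{-1}\sum_{i\le n}(X_iZ_i-EXZ)$. Define $\tilde\xi(Z)$ in the same way on the unlabeled sample. Their covariance matrices have norm $O(1/n)$. Hence they are $O_p(\sqrt\gamma)$, and their projections on a nonrandom subspace of bounded dimension are $o_p(\sqrt\gamma)$.

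If $EXZ=0$, $Z'=O_*(1)$, and $H$ is nonrandom with $\|H\|\le1$, then
$$\xi(Z)^{\rm T}H\xi(Z')=\frac{E(ZZ')\operatorname{tr}H}{n}+o_p(\gamma),\qquad\xi(Z)^{\rm T}H\tilde\xi(Z')=o_p(\gamma).\tag{D.1}$$
Indeed, the terms with distinct indices have total mean zero and variance $O(k/n^2)$. The diagonal terms have total variance $O(k^2/n^3)$ and mean $n^{-1}E(ZZ'X^{\rm T}HX)$, to which Condition 2(2) applies. The first formula also holds for $\tilde\xi$, with $N$ in the denominator.

Let $\Pi_m$ be the orthogonal projector onto submodel $m$. Put
$$\delta_m=(I-\Pi_m)\theta,\qquad z=\xi(e),\qquad z_m=(\xi-\tilde\xi)(f_m-X^{\rm T}\theta).$$
The normal equations for (2) read
$$\Pi_m\{(1-\lambda_m)S+\lambda_m\widetilde S\}(\hat\theta_m-\Pi_m\theta)=\Pi_m\big[z-\lambda_mz_m+\{(1-\lambda_m)\xi+\lambda_m\tilde\xi\}(X^{\rm T}\delta_m)\big].$$
Condition 3 therefore gives $\operatorname{tr}P^{(m)}=k_m+o_p(k)$ and
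$$\hat\theta_m-\theta=-\delta_m+\Pi_m(z-\lambda_mz_m)+O_p(\sqrt\gamma\,\|\delta_m\|)+o_p(\sqrt\gamma).\tag{D.2}$$

Call a random weight vector *regular* if $\hat\theta(w)-\theta=O_p(\sqrt\gamma)$. Equivalently, $\delta(w)=\sum_mw_m\delta_m=O_p(\sqrt\gamma)$. In that case $\sum_mw_m\|\delta_m\|^2=\theta^{\rm T}\delta(w)=o_p(1)$, so
$$\hat\theta(w)-\theta=-\delta(w)+\sum_mw_m\Pi_m(z-\lambda_mz_m)+o_p(\sqrt\gamma).\tag{D.3}$$
Moreover, $\delta(w)$ lies in a nonrandom space of dimension at most $M$. Its inner products with $z$ and with each $\Pi_mz_m$ are thus $o_p(\gamma)$.

Since $\hat\theta_{\rm LS}-\theta=o_p(1)$, we have $\hat\sigma^2=Ee^2+o_p(1)$ and $n^{-1}\sum_i\hat e_if_{m,i}=E(ef_m)+o_p(1)$. Both penalties are therefore $O_p(k)$. Also,
$${\rm RSS}(w)=\sum_i\hat e_i^2+n\|\hat\theta(w)-\hat\theta_{\rm LS}\|_S^2.$$
Comparison with the least squares candidate shows that $\hat w$, $\hat w^+$ and any minimizer of $\|\hat\theta(w)-\theta\|$ are regular.

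(i) Form $\bar w$ from $\hat w$ by moving each weight to the candidate with the same submodel and $\lambda=0$. Then $\delta(\bar w)=\delta(\hat w)$, so $\bar w$ is regular. By (D.3),
$$x:=\hat\theta(\bar w)-\hat\theta(\hat w)=\sum_m\hat w_m\lambda_m\Pi_mz_m+o_p(\sqrt\gamma),$$
$$y:=\hat\theta_{\rm LS}-\hat\theta(\bar w)=\delta(\hat w)+\sum_m\hat w_m(I-\Pi_m)z+o_p(\sqrt\gamma).$$
By (D.1),
$$y^{\rm T}Sx=\frac1n\sum_{m,m'}\hat w_m\hat w_{m'}\lambda_mE(ef_m)\operatorname{tr}\{(I-\Pi_{m'})\Pi_m\}+o_p(\gamma).$$
Every term of the sum is nonnegative. The penalties at $\hat w$ and $\bar w$ differ by $o_p(k)$, so
$$\hat C(\hat w)-\hat C(\bar w)=n\|x\|_S^2+2n\,y^{\rm T}Sx+o_p(k)\ge n\|x\|_S^2-o_p(k).$$
The first-order condition for $\hat w^0$ on the supervised face of the simplex gives
$$\hat C(\bar w)-\hat C(\hat w^0)\ge n\|\hat\theta(\bar w)-\hat\theta(\hat w^0)\|_S^2.$$
Add these inequalities and use $\hat C(\hat w)\le\hat C(\hat w^0)$. Both squared distances are $o_p(\gamma)$, which proves (i).

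(ii) For regular $w$, (D.1) and (D.3) give
$$z^{\rm T}\{\hat\theta(w)-\theta\}=\frac1n\sum_mw_mk_m\{Ee^2-\lambda_mE(ef_m)\}+o_p(\gamma).$$
Since $\hat\theta_{\rm LS}=\theta+z+o_p(\sqrt\gamma)$, the penalty in $\hat C^+$ cancels the cross term in the residual sum of squares. Thus
$$\frac1n\hat C^+(w)=\frac1n\sum_i\hat e_i^2+\|z\|^2+\|\hat\theta(w)-\theta\|^2+o_p(\gamma).$$
Apply this at $\hat w^+$ and at a minimizer of $\|\hat\theta(w)-\theta\|$. ∎
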